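# Optimal Updates, Suboptimal Filters: Second-Order Efficiency of Gaussian Filtering under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NANO filter of Cao et al. replaces linearization by an optimal Gaussian approximation of each Bayesian update. We ask how close this and other Gaussian filters come to the optimal Gaussian approximation of the *exact* Bayes filter. We treat smooth, uniformly detectable nonlinear systems that satisfy a polynomial growth condition and have additive Gaussian noise of size $\varepsilon\to0$. The filters are *regular*, meaning that their step has a second-order expansion around the extended Kalman step.

For every such filter, the excess Kullback–Leibler risk, with the loss capped at one, is $\varepsilon^2$ times an explicit sum of squares, plus $o(\varepsilon^2)$. The formula remains valid up to time $\exp(c/\varepsilon^2)$. It shows that linearization error can cancel the error caused by forgetting the posterior's skewness. On a scalar random walk with a curved sensor and Kalman gain $\ell\le1/5$, NANO has a larger steady-state constant than the unscented filter, by a factor asymptotic to $1/\ell$ as $\ell\to0$.

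We also determine the smallest constant that regular filters can approach in systems with Markov inputs. It can be positive. For time-invariant systems whose dynamics have a Lipschitz inverse, a corrected NANO filter, which stores only a mean and a covariance, has long-run constant zero.

## I. Introduction

State estimation for nonlinear systems is usually carried out by a Gaussian filter, which summarizes the past by a mean and a covariance. The extended Kalman filter (EKF), the iterated EKF (IEKF), sigma-point filters such as the unscented filter, and the posterior linearization filter (PLF) all fit an affine model and apply the Kalman formulas [2]–[5].

Cao et al. [1] asked whether this approach can deliver the optimal Gaussian approximation of Bayesian filtering. They proposed the NANO filter, which predicts by moment matching and updates by minimizing a variational cost.

That update is optimal for a posterior computed from a Gaussian prior. The exact Bayes filter has a skewed prior, and the skewness affects the next mean and covariance at the same order as linearization does. One-step comparisons [7]–[9] therefore cannot decide which filter is better. Small-noise expansions [10]–[13] and time-uniform error bounds [14] are available, but we know of no exact comparison of these filters over many steps, and no characterization of the best one.

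We obtain both under small noise, for systems satisfying Assumptions 1–3 below. Our contributions are as follows.

- We compute the leading constant of the excess risk of every regular Gaussian filter, up to exponentially long times. The main tool is a contraction estimate for the score of the exact posterior, which needs no log-concavity or mixing.
- We compare the standard filters. Sigma-point filters are never worse than the EKF at this order. NANO has constant zero for affine dynamics and sensors of constant Fisher information. On a slowly moving random walk, however, it is worse than the sigma-point filters by an arbitrarily large factor.
- We identify the optimal coefficients of a regular filter in systems with Markov inputs. They are those of NANO, corrected by the conditional expectation of the forgotten skewness. A Pythagorean identity gives the excess of every other regular filter.

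Section II states the problem. Section III expands one step of the Gaussian and Bayesian filters, and Section IV proves the risk formula. Section V ranks the standard filters, and Section VI finds the optimal one. Section VII discusses earlier work and limitations.

**Notation:** $|\cdot|$ is the Euclidean or operator norm, $|x|_W^2=x^\top Wx$, and $\|\cdot\|_p$ is the $L^p$ norm. Brackets fill the slots of a symmetric multilinear map: a vector fills one slot, and a symmetric matrix is contracted with two. We write $K[\lambda^3]=K[\lambda,\lambda,\lambda]$. For a vector-valued bilinear map $G=(G^k)_k$, $G[d]$ is the matrix of $u\mapsto G[d,u]$, and $w\cdot G=\sum_kw_kG^k$. Constants $c$ may change between lines and never depend on $t$ or $\varepsilon$.

## II. Problem Statement

Consider the system
$$
x_t=f_t(x_{t-1})+\varepsilon\xi_t,\qquad y_t=g_t(x_t)+\varepsilon\zeta_t,\qquad x_0=m_0+\varepsilon\xi_0, \tag{1}
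$$
where $\xi_0\sim\mathcal N(0,P_0)$, $\xi_t\sim\mathcal N(0,Q)$ and $\zeta_t\sim\mathcal N(0,R)$ are independent. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $x_t$ given $y_{1:t}$. Among all Gaussians, $\mathcal N(\mu_t,\Sigma_t)$ has the largest expected log-density under the exact posterior.

A Gaussian filter reports $\mathcal N(m_t,\varepsilon^2P_t)$, starting from $(m_0,P_0)$. Its shortfall in expected log-density, and its *excess risk*, are
$$
D_t=D_{\rm KL}\big(\mathcal N(\mu_t,\Sigma_t)\,\|\,\mathcal N(m_t,\varepsilon^2P_t)\big),\qquad \mathcal E_t=\mathbb E\min\{1,D_t\}. \tag{2}
$$
The cap limits the effect of rare losses of track. We write $\mathcal E_t^{\rm m}$ for the same risk with $D_t$ replaced by its mean term $\frac1{2\varepsilon^2}|m_t-\mu_t|^2_{P_t^{-1}}$. This term is half the excess normalized mean square error given the data.

**Assumption 1.** $P_0,Q,R$ are positive definite. The maps $f_t,g_t$ are $C^4$, with derivatives of orders one to four bounded uniformly in $x$ and $t$.

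An *orbit* is a solution of $\bar x_k=f_k(\bar x_{k-1})$. Along an orbit, put $A_k=f_k'(\bar x_{k-1})$ and $C_k=g_k'(\bar x_k)$.

**Assumption 2 (Uniform detectability).** There are $T_0$ and $c$ such that, along every orbit and for every starting time $s$, all solutions of $v_k=A_kv_{k-1}$ satisfy
$$
|v_{s+T_0}|^2\le\tfrac14|v_s|^2+c\sum_{k=s+1}^{s+T_0}|C_kv_k|^2. \tag{3}
$$

**Assumption 3 (Polynomial growth).** Some estimator $x_t^\circ(y_{1:t})$ satisfies $\|x_t-x_t^\circ\|_4\le c(1+t)^c$ for all $t$ and all $\varepsilon\le1$.

Assumption 3 holds with $x_t^\circ=0$ if the fourth moment of the state grows polynomially. It only prevents very unlikely paths from dominating $\mu_t$ and $\Sigma_t$.

Given $t$ and the previous filter state $(m,P)$, put $\bar m=f_t(m)$, $A=f_t'(m)$, $F=f_t''(m)$, $C=g_t'(\bar m)$ and $G=g_t''(\bar m)$. The Kalman quantities are
$$
\begin{gathered}
\bar P=APA^\top+Q,\qquad S=C\bar PC^\top+R,\qquad L=\bar PC^\top S^{-1},\\
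J=I-LC,\qquad \Phi=JA,\qquad P^+=J\bar P .
\end{gathered}\tag{4}
$$
They satisfy $L=P^+C^\top R^{-1}$ and $R^{-1}(I-CL)=S^{-1}$. The innovation is $\eta=y_t-g_t(\bar m)$, and we set $h=\varepsilon+|\eta|$.

**Definition 1.** A filter $(t,m,P,y_t)\mapsto(m',P')$ is *regular*, with coefficients $(b,M,N)$, if for small $h$
$$
\begin{aligned}
m'&=\bar m+L\eta+\varepsilon^2b+M[\eta,\eta]-\varepsilon^2M[S]+O(h^3),\\
P'&=P^++N[\eta]+O(h^2).
\end{aligned}\tag{5}
$$
Here the vector $b$, the symmetric bilinear map $M$ and the linear map $N$ are bounded, uniformly continuous functions of $(m,P)$. All these requirements hold uniformly in $t$, in $m$, and in $P$ over compact sets of positive definite matrices. For larger $h$, the step may be any measurable map with $P'$ positive definite.

This is the form of the Taylor expansion of a smooth step in the innovation and the noise variance, when its leading part is the EKF step. We address three questions.

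**Q1:** What is the excess risk of a given regular filter?

**Q2:** Does removing linearization error reduce it?

**Q3:** Which regular filter minimizes it?

## III. Second-Order Structure of Gaussian and Bayesian Filtering

### A. Coefficients of the Standard Filters

We use the following versions of the filters.

- A *sigma-point filter* (SPF) computes the moments in the Kalman formulas exactly, or with a fixed centrally symmetric rule that reproduces means and covariances. Points are redrawn before the update. This includes the unscented, cubature and Gauss–Hermite filters.
- The IEKF uses the EKF prediction, and the PLF uses the SPF prediction. Both linearize the sensor a fixed number of times, at least twice.
- NANO uses the SPF prediction. It returns a Gaussian $q$ that minimizes $\mathbb E_q\{-\log p(y_t|x)\}+D_{\rm KL}(q\,\|\,\text{prior})$, with exact expectations.
- The assumed-density filter (ADF) [6] uses the same prediction and returns the exact moments of the one-step posterior.

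Write $d=L\eta$, $w=S^{-1}\eta$ and $v=C^\top w$. With $L_k$ the $k$th column of $L$, define
$$
\begin{aligned}
b^\circ&=\tfrac12JF[P]-\tfrac12LG[\bar P], &\tau&=\textstyle\sum_kG^kL_k,\\
M^\circ[\eta,\eta]&=P^+(w\cdot G)d-\tfrac12LG[d,d], &N^{\rm lin}[\eta]&=-LG[d]P^+-P^+G[d]^\top L^\top,\\
N^\circ[\eta]&=N^{\rm lin}[\eta]+P^+(w\cdot G)P^+.
\end{aligned}\tag{6}
$$

**Proposition 1.** Under Assumption 1, these filters are regular, with the following coefficients.

| Filter | $b$ | $M$ | $N$ |
|---|---|---|---|
| EKF | $0$ | $0$ | $0$ |
| SPF | $b^\circ$ | $0$ | $0$ |
| IEKF | $M^\circ[S]$ | $M^\circ$ | $N^{\rm lin}$ |
| PLF | $b^\circ+P^+\tau$ | $M^\circ$ | $N^{\rm lin}$ |
| NANO, ADF | $b^\circ$ | $M^\circ$ | $N^\circ$ |

*Proof.* The EKF row is immediate. Odd terms vanish under a symmetric rule, so the SPF prediction is
$$\tilde m=\bar m+\tfrac12\varepsilon^2F[P]+O(\varepsilon^3),\qquad \tilde P=\bar P+O(\varepsilon^2).$$
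Its predicted measurement is $g_t(\tilde m)+\frac12\varepsilon^2G[\bar P]+O(\varepsilon^3)$, and its gain is $L+O(\varepsilon^2)$. This gives the SPF row.

Let $\Psi(x)=\frac12|x-\tilde m|^2_{\tilde P^{-1}}+\frac12|y_t-g_t(x)|^2_{R^{-1}}$, taking $(\tilde m,\tilde P)=(\bar m,\bar P)$ for the IEKF. We have $\Psi(\tilde m)=O(h^2)$ and
$$\nabla^2\Psi(x)=(P^+)^{-1}+O(h+|x-\bar m|).$$
For small $h$, therefore, $\Psi$ has a unique minimizer $\hat x$, and $\Psi(x)-\Psi(\hat x)\ge c|x-\hat x|^2$. Expanding $\nabla\Psi(\hat x)=0$ and the Hessian gives
$$
\hat x=\bar m+d+M^\circ[\eta,\eta]+J(\tilde m-\bar m)+O(h^3),\qquad
\nabla^2\Psi(\hat x)^{-1}=P^++N^\circ[\eta]+O(h^2). \tag{7}
$$

From its second pass on, the IEKF linearizes within $O(h^2)$ of $\hat x$. Its slope is $C+G[d]+O(h^2)$, which gives $N^{\rm lin}$, and its mean is $\hat x+O(h^3)$. The PLF also adds $\frac12\varepsilon^2G[P^+]+O(h^3)$ to the offset, and $O(\varepsilon^2)$ to the slope and to $R$. Its mean is $\hat x-\frac12\varepsilon^2LG[P^+]+O(h^3)$.

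For NANO, let $X\sim\mathcal N(m',\varepsilon^2P')$. Comparing its cost with that of the prior gives $\mathbb E|X-\bar m|^2=O(h^2)$. The stationarity equations [1] are
$$\mathbb E\nabla\Psi(X)=0,\qquad (P')^{-1}=\mathbb E\nabla^2\Psi(X).$$
The second first gives $P'=P^++O(h)$. Taylor expansion of both then yields
$$
m'=\hat x-\tfrac12\varepsilon^2P^+\nabla^3\Psi(\hat x)[P^+]+O(h^3),\qquad P'=\nabla^2\Psi(\hat x)^{-1}+O(h^2).
$$
Laplace's method gives the same formulas for the moments of the density proportional to $e^{-\Psi/\varepsilon^2}$, which covers the ADF. The remaining rows now follow from
$$
\nabla^3\Psi(\hat x)[P^+]=C^\top R^{-1}G[P^+]+2\tau+O(h),\qquad
M^\circ[S]=P^+\tau-\tfrac12LG[\bar P-P^+].\qquad∎
$$

### B. Coefficients of the Bayes Filter

We will show that the exact posterior is described by one more quantity, a symmetric tensor $K$ that measures its skewness. The prediction and update of $K$ are
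$$
\begin{aligned}
\bar K[\lambda^3]&=K[(A^\top\lambda)^3]+3\lambda^\top F[PA^\top\lambda,PA^\top\lambda],\\
K^+[p^3]&=\bar K[(J^\top p)^3]-3p^\top LG[P^+p,P^+p].
\end{aligned}\tag{8}
$$
Define the *curvature response* $\mathcal C$, the *skewness response* $\mathcal S$, and their sum by
$$
\mathcal C=(M^\circ,N^\circ),\qquad
\mathcal S(\bar K)=\big(\tfrac12J\bar K[v,v],\ J\bar K[v]J^\top\big),\qquad
(M^*,N^*)=\mathcal C+\mathcal S(\bar K). \tag{9}
$$
Each pair consists of a quadratic and a linear function of $\eta$. Also let
$$H_{K,P}(z)=\tfrac16K[(P^{-1}z)^3]-\tfrac12K[P^{-1}z,P^{-1}].$$

**Lemma 1.** Let $z\sim\mathcal N(0,P)$, $\xi\sim\mathcal N(0,Q)$ and $\zeta\sim\mathcal N(0,R)$ be independent. Put $u=Az+\xi$, $\nu=Cu+\zeta$, $e=u-L\nu$, $p=(P^+)^{-1}e$, and
$$\Gamma=H_{K,P}(z)+\tfrac12\xi^\top Q^{-1}F[z,z]+\tfrac12\zeta^\top R^{-1}G[u,u].$$
Then, up to a function of $\nu$ alone,
$$
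\bar\Gamma:=\mathbb E\{\Gamma\,|\,u,\nu\}=p^\top\big(b^\circ+M^*[\nu,\nu]-M^*[S]\big)+\tfrac12p^\top N^*[\nu]p+H_{K^+,P^+}(e). \tag{10}
$$

*Proof.* We use two standard facts about Wick products ${:}\cdot{:}$ of centered jointly Gaussian variables [17]. Conditional expectation given a Gaussian subspace acts on each factor separately. Wick products of independent groups of variables factor.

Here $H_{K,P}(z)=\frac16{:}K[(P^{-1}z)^3]{:}$. With $\lambda=\bar P^{-1}u$, we have $\mathbb E\{z|u,\nu\}=PA^\top\lambda$ and $\mathbb E\{Q^{-1}\xi|u,\nu\}=\lambda$. Hence
$$
\bar\Gamma={:}\tfrac16\bar K[\lambda^3]+\tfrac12\zeta^\top R^{-1}G[u,u]{:}\;+\tfrac12\lambda^\top F[P]+\tfrac12\zeta^\top R^{-1}G[\bar P].
$$
Form $d,w,v$ from $\nu$, and substitute
$$\lambda=v+J^\top p,\qquad R^{-1}\zeta=w-L^\top p,\qquad u=d+P^+p.$$
The last two terms of $\bar\Gamma$ give $p^\top b^\circ$ plus a function of $\nu$. In the cubic, the terms of degree one, two and three in $p$ are $p^\top M^*[\nu,\nu]$, $\frac12p^\top N^*[\nu]p$ and $\frac16K^+[p^3]$. Since $p$ and $\nu$ are independent, their Wick products give (10). ∎

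The *reference filter* $(m_t^*,P_t^*,K_t)$ starts from $(m_0,P_0,0)$. It applies (5) with coefficients $(b^\circ,M^*,N^*)$ and no remainder, and sets $K_t=K^+$. If the new covariance is not positive definite, it takes an EKF step instead. Because it stores $K_t$, it is not a Gaussian filter in the sense of Definition 1.

## IV. Theoretical Analysis

This section answers **Q1**. Assumptions 1–3 hold throughout.

### A. Tracking Analysis

We first truncate the noise. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on the ball of radius $1/2$ and zero outside the unit ball. Multiply the density of each noise vector by $\chi(\varepsilon\,\cdot/\delta)^4$ and renormalize. Call the resulting law $\tilde{\mathbb P}$, and the resulting posterior moments $\tilde\mu_t,\tilde\Sigma_t$.

Under $\tilde{\mathbb P}$ the noises remain independent and have uniformly bounded moments for $\varepsilon\le\delta$. For fixed $\delta$, their scores (gradients of log-densities) differ from the Gaussian scores by $O(e^{-c/\varepsilon^2})$ in $L^4$.

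**Lemma 2.** Consider a regular filter or the reference filter. There are $\delta_0>0$, $\rho<1$ and $c$ such that the following holds $\tilde{\mathbb P}$-almost surely, for all $t$ and all $\varepsilon\le\delta\le\delta_0$. The matrix $P_t$ stays in a fixed compact set of positive definite matrices, $K_t$ stays bounded, and
$$
|P_t^{-1/2}\Phi_tP_{t-1}^{1/2}|\le\rho,\qquad
|x_t-m_t|+|\eta_t|\le c\varepsilon\sum_{s\le t}\rho^{t-s}(1+|\xi_s|+|\zeta_s|), \tag{11}
$$
where $\zeta_0=0$. The bounds on $P$, $K$ and $\Phi$ also hold for the recursions (4) and (8) along any orbit, started from $(P_0,0)$.

*Proof.* Along an orbit, (3) implies a factorization
$$v_{s+T_0}=U_0v_s+U_1(C_kv_k)_k,\qquad |U_0|\le\tfrac12,\quad |U_1|\le\sqrt c.$$
The linearized model therefore has an estimator whose error at time $s+T_0$ is $U_0$ times its error at time $s$, plus a bounded linear map of the intervening noises. The Kalman filter does at least as well, so $|P_{s+T_0}|\le\frac14|P_s|+c$. Also $(P^+)^{-1}\le Q^{-1}+C^\top R^{-1}C$.

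The $T_0$-step recursion is Lipschitz on compact sets of covariances. Hence there is $\delta_1>0$ such that $P_t$ stays in a fixed compact set as long as
$$|m_s-\bar m_s|+|P_s-P_s^+|\le\delta_1\quad\text{for all }s\le t.$$
On that set $J=P^+\bar P^{-1}$ has a bounded inverse, and $P^+\ge\Phi P\Phi^\top+JQJ^\top$. After reducing $\delta_1$, this gives the first bound in (11) with some $\rho_1<1$. By (8), $K^+[p^3]$ is $K[(\Phi^\top p)^3]$ plus a bounded cubic form. Thus $K_t$ stays bounded too.

Put $a_t=|P_t^{-1/2}(x_t-m_t)|$ and $n_t=\varepsilon(1+|\xi_t|+|\zeta_t|)\le3\delta$. While the preceding bounds hold, (1) and (5) give
$$|\eta_t|\le c(a_{t-1}+n_t),\qquad a_t\le\rho_1a_{t-1}+cn_t+c(a_{t-1}+n_t)^2.$$
For small $\delta$, induction gives $a_t=O(\delta)$. Then $|m_t-\bar m_t|+|P_t-P_t^+|=O(\delta)\le\delta_1$, which closes the induction. The quadratic term can now be absorbed, giving $a_t\le\rho a_{t-1}+cn_t$ and hence (11). ∎

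Thus errors and innovations are $O(\delta)$ almost surely and $O(\varepsilon)$ in every $L^p$. From now on $\delta$ is a small fixed number.

**Lemma 3.** For a filter as in Lemma 2, there is $c_0>0$ such that, for $t\le\exp(c_0/\varepsilon^2)$, replacing $(\mathbb P,\mu_t,\Sigma_t)$ by $(\tilde{\mathbb P},\tilde\mu_t,\tilde\Sigma_t)$ changes $\mathcal E_t$ and $\mathcal E_t^{\rm m}$ by $O(e^{-c/\varepsilon^2})$.

*Proof.* Up to time $t$, we have $d\tilde{\mathbb P}/d\mathbb P=Z/\mathbb EZ$, where $0\le Z\le1$ and $\mathbb E(1-Z)=O((1+t)e^{-c/\varepsilon^2})$. This bounds the total variation between the two laws. For any integrable $\psi$,
$$
\mathbb E\{\psi|y_{1:t}\}-\tilde{\mathbb E}\{\psi|y_{1:t}\}
=\mathbb E\{(1-Z)\psi|y_{1:t}\}-\mathbb E\{1-Z|y_{1:t}\}\,\tilde{\mathbb E}\{\psi|y_{1:t}\}.
$$
Apply this to the coordinates of $x_t-x_t^\circ$ and their pairwise products. By Hölder's inequality and Assumption 3, the two means and the two covariances differ by at most $c(1+t)^c\|1-Z\|_4$ in $L^1(\tilde{\mathbb P})$. This is exponentially small if $c_0$ is small.

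Finally, for $P_t$ in a compact set, both capped losses are uniformly Lipschitz in $(\mu_t/\varepsilon,\Sigma_t/\varepsilon^2)$. ∎

### B. Accuracy of the Skewness Recursion

**Theorem 1.** Under $\tilde{\mathbb P}$, uniformly in $t\ge0$,
$$
\|(\tilde\mu_t-m_t^*)/\varepsilon\|_2+\|\tilde\Sigma_t/\varepsilon^2-P_t^*\|_2=O(\varepsilon^2). \tag{12}
$$
In the model (1), the reference filter has $\mathcal E_t=O(\varepsilon^4)$ for $t\le\exp(c_0/\varepsilon^2)$.

*Proof.* Let $z_t=(x_t-m_t^*)/\varepsilon$, and let $\pi_t$ be its density given $y_{1:t}$ under $\tilde{\mathbb P}$. All conditional densities below are $C^1$ with compact support, so integration by parts produces no boundary terms. Define the score error
$$r_t=\nabla\log\pi_t(z_t)+(P_t^*)^{-1}z_t-\varepsilon\nabla H_{K_t,P_t^*}(z_t).$$
We first prove that $\|r_t\|_4=O(\varepsilon^2)$. In this part of the proof, remainders are measured in $L^4$.

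Use the notation (4) at $(m^*_{t-1},P^*_{t-1})$. Put $z=z_{t-1}$, $u=(x_t-\bar m)/\varepsilon$ and $\nu=\eta/\varepsilon$. By Lemma 2 these are bounded in every $L^p$. The noises are
$$
\xi_t=u-Az-\tfrac\varepsilon2F[z,z]+O(\varepsilon^2),\qquad
\zeta_t=\nu-Cu-\tfrac\varepsilon2G[u,u]+O(\varepsilon^2),
$$
and the differentiated expansions hold as well. Regard $\Gamma$, $\bar\Gamma$, $e$ and $p$ of Lemma 1 as polynomials in $(z,u,\nu)$.

Change coordinates from $(z,u)$ to $(\omega,u)$, where
$$\omega=z-Bu,\qquad B=PA^\top\bar P^{-1},\qquad \Omega=(P^{-1}+A^\top Q^{-1}A)^{-1}.$$
In the Gaussian model of Lemma 1, $\omega\sim\mathcal N(0,\Omega)$ is independent of $(u,\nu)$.

The true density $\pi$ of $(\omega,u)$ given $y_{1:t}$ is proportional to $\pi_{t-1}(z)$ times the two noise densities. Consequently,
$$
\begin{aligned}
\nabla_\omega\log\pi&=-\Omega^{-1}\omega+\varepsilon\nabla_\omega\Gamma+r_{t-1}+O(\varepsilon^2),\\
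\nabla_u\log\pi&=-p+\varepsilon\nabla_u\Gamma+B^\top r_{t-1}+O(\varepsilon^2).
\end{aligned}\tag{13}
$$
Write $\mathbb E'$ for conditional expectation given $(u,y_{1:t})$. The score of a marginal is the conditional expectation of the joint score, so $\nabla\log\pi_t(z_t)=\mathbb E'\nabla_u\log\pi$.

Each component of $\nabla_u\Gamma-\nabla_u\bar\Gamma$ has the form
$$a^\top\omega+\omega^\top U\omega-\operatorname{Tr}(U\Omega),$$
with $U$ bounded and $a$ linear in $(u,\nu)$. This equals $V^\top\Omega^{-1}\omega-\operatorname{div}_\omega V$ for $V=\Omega(a+U\omega)$. Collect these vectors as the columns of a matrix, again called $V$. Integration by parts in $\omega$ and the first line of (13) give
$$\mathbb E'\nabla_u\Gamma=\nabla_u\bar\Gamma+\mathbb E'\{V^\top r_{t-1}\}+O(\varepsilon).$$
Here we used that $\varepsilon|V|=O(\delta)$ almost surely.

By the definition of the reference filter,
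$$z_t=e-\varepsilon(b^\circ+M^*[\nu,\nu]-M^*[S]),\qquad P_t^*=P^++\varepsilon N^*[\nu].$$
Differentiating (10) therefore gives
$$-p+\varepsilon\nabla_u\bar\Gamma=-(P_t^*)^{-1}z_t+\varepsilon\nabla H_{K_t,P_t^*}(z_t)+O(\varepsilon^2).$$
Combining these identities, we obtain
$$
r_t=\mathbb E'\{(B+\varepsilon V)^\top r_{t-1}\}+O(\varepsilon^2). \tag{14}
$$

Now $B^\top=(P^+)^{-1}\Phi P$ and $P_t^*=P^++O(\delta)$. By (11),
$$\big|(P_t^*)^{1/2}(B+\varepsilon V)^\top(P^*_{t-1})^{-1/2}\big|\le\rho+O(\delta)\le\rho'<1$$
for small $\delta$. Conditional expectation contracts $L^4$, so
$$\|(P_t^*)^{1/2}r_t\|_4\le\rho'\|(P^*_{t-1})^{1/2}r_{t-1}\|_4+c\varepsilon^2.$$
The initial error $r_0$ comes only from truncation. This proves $\|r_t\|_4=O(\varepsilon^2)$.

It remains to pass to moments. Write $\langle\cdot\rangle$ for expectation given $y_{1:t}$, and drop the index $t$. For every fixed polynomial $\phi$, integration by parts gives, in $L^2$,
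$$\langle z\phi\rangle=P^*\langle\nabla\phi\rangle+\varepsilon P^*\langle\phi\nabla H_{K,P^*}\rangle+O(\varepsilon^2).$$
Taking $\phi$ of degree zero, one and two shows that $\langle z\rangle$, $\langle zz^\top\rangle-P^*$ and all third moments are $O(\varepsilon)$.

The vector $\nabla H_{K,P^*}$ is linear in $zz^\top-P^*$. Hence $\langle\phi\nabla H_{K,P^*}\rangle=O(\varepsilon)$ for $\phi=1$ and $\phi=z_i$. Substituting back gives
$$\langle z\rangle=O(\varepsilon^2),\qquad\langle zz^\top\rangle=P^*+O(\varepsilon^2).$$
For $\phi=1$ the identity also holds in $L^4$, so $\langle z\rangle\langle z\rangle^\top=O(\varepsilon^2)$ in $L^2$. This proves (12).

The final assertion follows from Lemma 3 and the elementary bound
$$
\min\{1,D_t\}\le c\big(|m_t-\mu_t|^2/\varepsilon^2+|P_t-\Sigma_t/\varepsilon^2|^2\big), \tag{15}
$$
which holds for any mean and covariance when $P_t$ lies in a compact set. ∎

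By (14), the error in the posterior score contracts at essentially the rate of the Kalman error dynamics. This is why the one-step errors do not accumulate.

### C. Exact Risk of a Regular Filter

Fix a regular filter, times $s<t$, and a point $x$. Run (4) and (8) along the orbit with $\bar x_s=x$, starting from $P_s=P_0$ and $K_s=0$. A subscript $j$ denotes evaluation at $(j,\bar x_{j-1},P_{j-1})$.

Put $\Phi_{t,j}=\Phi_t\cdots\Phi_{j+1}$, with $\Phi_{j,j}=I$, and
$$
W_j=\Phi_{t,j}^\top P_t^{-1}\Phi_{t,j},\qquad
O_j=\sum_{k=j+1}^t\Phi_{k-1,j}^\top A_k^\top C_k^\top S_k^{-1}C_kA_k\Phi_{k-1,j}. \tag{16}
$$
With $\nu\sim\mathcal N(0,S_j)$, define the quadratic seminorm
$$
\|(M,N)\|_{j,t}^2=\tfrac12\mathbb E\big|M[\nu,\nu]-M[S_j]\big|^2_{W_j}
+\tfrac14\mathbb E\operatorname{Tr}\big(W_jN[\nu](W_j+2O_j)N[\nu]\big). \tag{17}
$$
It is a norm when $j=t$. By (11), its weights are $O(\rho^{2(t-j)})$. The *risk constant* is
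$$
\boxed{\;\mathcal R_{s,t}(x)=\frac12\Big|\sum_{j=s+1}^t\Phi_{t,j}(b_j-b_j^\circ)\Big|^2_{P_t^{-1}}
+\sum_{j=s+1}^t\big\|(M_j,N_j)-\mathcal C_j-\mathcal S_j(\bar K_j)\big\|^2_{j,t}\;} \tag{18}
$$
Define $\mathcal R^{\rm m}_{s,t}$ in the same way, with $2O_j$ in place of $W_j+2O_j$. Both constants are uniformly bounded.

**Theorem 2.** Under Assumptions 1–3, every regular filter has the following properties.

(i) For each fixed $t\ge1$, $\varepsilon^{-2}\mathcal E_t\to\mathcal R_{0,t}(m_0)$ as $\varepsilon\to0$.

(ii) There is $c_0>0$ such that
$$
\lim_{T\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_{T\le t\le\exp(c_0/\varepsilon^2)}
\big|\varepsilon^{-2}\mathcal E_t-\mathbb E\,\mathcal R_{t-T,t}(x_{t-T})\big|=0 .
$$

Both statements also hold for $\mathcal E^{\rm m}$ and $\mathcal R^{\rm m}$.

*Proof.* By Lemma 3 we may work under $\tilde{\mathbb P}$. Unless stated otherwise, remainders hold in every $L^p$, uniformly in time.

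*Step 1: Comparison with the reference filter.* Put
$$X_t=(m_t-m_t^*)/\varepsilon^2,\qquad Y_t=(P_t-P_t^*)/\varepsilon.$$
Lemma 2 gives $m_t-m_t^*=O(\varepsilon)$. For two covariances and common $A,C$, the Riccati map satisfies
$$
P_1^+-P_2^+=\Phi(P_1)(P_1-P_2)\Phi(P_2)^\top . \tag{19}
$$
Hence $P_t-P_t^*=\Phi_t(P_{t-1}-P^*_{t-1})\Phi_t^{*\top}+O(\varepsilon)$, and (11) gives $Y_t=O(1)$. Subtracting the mean recursions now gives $m_t-m_t^*=\Phi_t^*(m_{t-1}-m^*_{t-1})+O(\varepsilon^2)$, so $X_t=O(1)$.

The derivative of $L$ with respect to $P$, in direction $Y$, is $\Phi YA^\top C^\top S^{-1}$. Subtracting once more, we obtain
$$
\begin{aligned}
X_k&=\Phi_kX_{k-1}+\Phi_kY_{k-1}A_k^\top C_k^\top S_k^{-1}\nu_k
+\Delta b_k+\Delta M_k[\nu_k,\nu_k]-\Delta M_k[S_k]+o(1),\\
Y_k&=\Phi_kY_{k-1}\Phi_k^\top+\Delta N_k[\nu_k]+o(1).
\end{aligned}\tag{20}
$$
Here $(\Delta b,\Delta M,\Delta N)=(b-b^\circ,M-M^*,N-N^*)$. All coefficients, and $\nu_k=\eta_k^*/\varepsilon$, are evaluated along the reference filter.

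By (12) and Taylor expansion of the Gaussian divergence,
$$\varepsilon^{-2}D_t=\tfrac12|X_t|^2_{(P_t^*)^{-1}}+\tfrac14\operatorname{Tr}\big(((P_t^*)^{-1}Y_t)^2\big)+o(1)$$
in probability, uniformly in $t$. By (12) and (15), $\varepsilon^{-2}\min\{1,D_t\}$ is uniformly integrable as $\varepsilon\to0$. We may therefore take expectations.

*Step 2: Passage to an orbit.* For (ii), let $s=t-T$. Along the orbit from $x_s$, run the linearized model and its Kalman filter, with an independent initial error of law $\mathcal N(0,P_0)$. Drive it by Gaussian noises, independent of $x_s$, that agree with the truncated noises after time $s$ except with exponentially small probability. Given $x_s$, its innovations are independent with laws $\mathcal N(0,S_k)$. Use them to run (20) along the orbit, from zero and without remainders.

Call a difference at time $k\in[s,t]$ *negligible* if each of its $L^p$ norms is at most $\gamma_p(k-s)+o(1)$. Here $\gamma_p(i)\to0$ as $i\to\infty$, independently of $T$, and $o(1)\to0$ as $\varepsilon\to0$ for fixed $T$, uniformly in $s$.

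We compare the two runs in the following order.

1. For fixed $T$, $m_k^*-\bar x_k=O(\varepsilon)$.
2. The covariance difference is negligible by (19) and (11).
3. The differences in $K$, in the scaled error and in $\nu$ are negligible, by (8) and
$$z_k=\Phi_kz_{k-1}+J_k\xi_k-L_k\zeta_k+O(\varepsilon),\qquad \nu_k=C_k(A_kz_{k-1}+\xi_k)+\zeta_k+O(\varepsilon).$$
4. The differences in the filter coefficients are negligible by uniform continuity. So are those in $Y$, and then $X$, by (20).

In each of these recursions, the difference has a bounded initial value, exponentially decaying transition products, and an input already shown to be negligible. Thus the two runs give the same risk in the limit (ii).

For (i), take $s=0$, the orbit from $m_0$, and the initial error $\xi_0$. The initial values then agree, so the terms $\gamma_p$ are absent.

*Step 3: Orthogonality.* Along the orbit, (20) has the solution
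$$
Y_t=\sum_j\Phi_{t,j}\Delta N_j[\nu_j]\Phi_{t,j}^\top,
$$
$$
\begin{aligned}
X_t={}&\sum_j\Phi_{t,j}\Delta b_j+\sum_j\Phi_{t,j}\big(\Delta M_j[\nu_j,\nu_j]-\Delta M_j[S_j]\big)\\
&+\sum_{j<k}\Phi_{t,j}\Delta N_j[\nu_j]\Phi_{k-1,j}^\top A_k^\top C_k^\top S_k^{-1}\nu_k .
\end{aligned}
$$
The innovations are independent and centered. In each formula, the random summands therefore have mean zero and are mutually orthogonal. Adding their second moments gives (18). Keeping only $X_t$ gives $\mathcal R^{\rm m}$. ∎

## V. Ranking the Standard Filters

We now answer **Q2**. By Proposition 1 and (18),
$$
\mathcal R(\text{NANO})=\sum_j\|\mathcal S_j(\bar K_j)\|^2_{j,t},\qquad
\mathcal R(\text{SPF})=\sum_j\|\mathcal C_j+\mathcal S_j(\bar K_j)\|^2_{j,t}.
$$
An SPF omits both responses, whereas NANO restores one of them. Whether this helps depends on their inner product.

**Corollary 1.** Under Assumptions 1–3, the following hold along every orbit.

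(i) $\mathcal R(\text{SPF})\le\mathcal R(\text{EKF})$ and $\mathcal R(\text{NANO})=\mathcal R(\text{ADF})$.

(ii) Suppose every $f_t$ is affine and $g_t'(x)^\top R^{-1}g_t'(x)$ does not depend on $x$. Then $\mathcal R(\text{NANO})=0$. The EKF, SPF, IEKF and PLF have $\mathcal R_{s,t}>0$ whenever $G_t\neq0$.

(iii) Suppose a regular filter predicts the covariance $\bar P+O(\varepsilon^2)$ and applies a Kalman update to an affine sensor model. The model may depend on the data, with slope $C+O(h)$ and scaled noise covariance $R+O(h)$. Then $\mathcal R_{s,t}>0$ if, at time $t$, some $a\in\ker C$ and some $w$ satisfy
$$w^\top G[a,a]+\bar K[\bar P^{-1}a,\bar P^{-1}a,C^\top w]\ne0.$$

*Proof.* Part (i) follows from the table and (18).

For (ii), differentiate the constant matrix. The form $(Ca_1)^\top R^{-1}G[a_2,a_3]$ is then antisymmetric in $(a_1,a_2)$ and symmetric in $(a_2,a_3)$, so it vanishes. Thus $LG=0$, and (8) gives $\bar K\equiv0$. The other four filters have $\Delta N=-P^+(w\cdot G)P^+$, so the term $j=t$ in (18) is positive.

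For (iii), $a^\top(P')^{-1}a=a^\top(P^+)^{-1}a+O(h^2)$. Hence $p^\top N[\eta]p=0$ for $p=(P^+)^{-1}a=\bar P^{-1}a$. Since $L^\top p=0$ and $J^\top p=p$, the expression in the statement equals $p^\top N^*[\eta]p$. Thus $\Delta N_t\ne0$. ∎

Parts (ii) and (iii) confirm the concern in [1] that linearization can be insufficient. Part (ii) covers, for example, the phase sensor $g(x)=(\cos x,\sin x)$ with $R=I$. The next theorem shows that removing linearization can also do harm.

**Theorem 3.** Let $f_t(x)=x$ and $g_t=g$ be scalar, satisfy Assumption 1, and have $\inf g'>0$. At a point $x$, define the steady-state gain $\ell\in(0,1)$ and the curvature $\kappa$ by
$$\frac{\ell^2}{1-\ell}=\frac{Qg'(x)^2}{R},\qquad \kappa=\frac{\sqrt R\,g''(x)}{g'(x)^2}.$$
Suppose $\kappa\ne0$, and let $\mathcal R_\infty=\lim_{T\to\infty}\mathcal R_{0,T}(x)$, and likewise $\mathcal R_\infty^{\rm m}$.

(i) If $\ell\le1/5$, equivalently $Qg'(x)^2\le R/20$, then the SPF has strictly smaller $\mathcal R_\infty$ and $\mathcal R^{\rm m}_\infty$ than NANO and the ADF.

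(ii) As $\ell\to0$, the constants have the following leading terms.

| | SPF | NANO, ADF | EKF | PLF | IEKF |
|---|---|---|---|---|---|
| $\mathcal R_\infty/\kappa^2$ | $\ell^2/8$ | $\ell/8$ | $\ell/8$ | $\ell/2$ | $9\ell/8$ |
| $\mathcal R^{\rm m}_\infty/\kappa^2$ | $\ell^2/8$ | $\ell/16$ | $\ell/8$ | $\ell/2$ | $9\ell/8$ |

(iii) As $\ell\to1$, $\mathcal R_\infty(\text{NANO})/\mathcal R_\infty(\text{SPF})\to0$.

*Proof.* Assumption 2 holds with $T_0=1$, and Assumption 3 with $x_t^\circ=m_0$. Orbits are constant, and the recursions converge by (11) and (19).

Rescale so that $C=R=1$ and $G=\kappa$. In steady state,
$$P^+=L=\ell,\qquad \Phi=J=1-\ell,\qquad \bar P=r:=\ell/J,\qquad w\sim\mathcal N(0,J),$$
where $w$ is formed from the scaled innovation. Recursion (8) reads $\bar K=J^3\bar K-3\kappa\ell^3$. Thus
$$J^2\bar K=-\kappa\ell^2\theta,\qquad \theta=(1+r+r^2/3)^{-1}.$$
The two responses are
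$$
\mathcal C=\big(\tfrac12\kappa\ell r(2-r)w^2,\ \kappa\ell^2(1-2r)w\big),\qquad
\mathcal S=-\theta\big(\tfrac12\kappa\ell rw^2,\ \kappa\ell^2w\big).
$$
Write $\Delta N=\kappa\ell^2\alpha w$ and $\Delta M=\frac12\kappa\ell r\beta w^2$. Proposition 1 gives:

| | $\alpha$ | $\beta$ | $\Delta b$ |
|---|---|---|---|
| NANO, ADF | $\theta$ | $\theta$ | $0$ |
| SPF | $\theta-1+2r$ | $\theta-2+r$ | $0$ |
| EKF | $\theta-1+2r$ | $\theta-2+r$ | $\kappa\ell r/2$ |
| PLF | $\theta-1$ | $\theta$ | $\kappa\ell^2$ |
| IEKF | $\theta-1$ | $\theta$ | $3\kappa\ell^2/2$ |

The stationary moments of (20) are
$$
\mathbb EY^2=\frac{\kappa^2\ell^4J\alpha^2}{1-J^4},\qquad
\mathbb EX=\frac{\Delta b}{\ell},\qquad
\operatorname{Var}X=\frac{J^3\,\mathbb EY^2+\kappa^2\ell^4\beta^2/2}{1-J^2}.
$$
Therefore
$$
\mathcal R^{\rm m}_\infty=\frac{(\Delta b)^2}{2\ell^3}+\frac{\kappa^2\ell^2}{4(1+J)}\Big(\frac{2J^4\alpha^2}{1-J^4}+\beta^2\Big),\qquad
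\mathcal R_\infty=\mathcal R_\infty^{\rm m}+\frac{\kappa^2\ell^2J\alpha^2}{4(1-J^4)}. \tag{21}
$$

If $\ell\le1/5$, then $r\le1/4$, $2J^4/(1-J^4)\ge1$, and $1-r\le\theta\le1$. For the SPF values of $\alpha$ and $\beta$,
$$\theta^2-\alpha^2=(1-2r)(2\theta+2r-1)\ge\tfrac12,\qquad \theta^2-\beta^2\ge\tfrac9{16}-1.$$
Since $\frac12>\frac7{16}$, (21) proves (i).

Part (ii) follows from $\theta=1-r+O(r^2)$. As $\ell\to1$, we have $\theta\to0$, so the NANO constant divided by $\kappa^2$ tends to zero. The SPF has $\beta\to\infty$. This proves (iii). ∎

For small gain, the covariance responses to curvature and skewness are approximately $\kappa\ell^2w$ and $-\kappa\ell^2w$. They cancel because the same sensor created the skewness at earlier steps. The SPF omits both and is nearly right, while NANO keeps the first without the second.

## VI. The Optimal Gaussian Filter

To answer **Q3**, we must specify what a filter can know. Let $f_t=f(\cdot,u_t)$ and $g_t=g(\cdot,u_t)$, where $(u_t)$ is a Markov chain of inputs independent of the noise. The Bayes filter sees all past inputs. A Gaussian filter uses only $(t,m_{t-1},P_{t-1},u_t,y_t)$. We require Assumptions 1–3 and regularity uniformly over input sequences.

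Let $\hat K(t,m,P,u)$ be a bounded symmetric tensor, uniformly continuous in $(m,P)$. The *corrected NANO filter* takes a NANO step and then sets
$$
m'\leftarrow m'+\tfrac12J\big(\hat K[v,v]-\varepsilon^2\hat K[C^\top S^{-1}C]\big),\qquad
P'\leftarrow P'+J\hat K[v]J^\top . \tag{22}
$$
It skips the correction if positive definiteness would be lost. This filter is regular, with $b=b^\circ$ and $(M,N)=\mathcal C+\mathcal S(\hat K)$.

Along the random orbit from $m_0$, put
$$\Theta_j=(\bar x_{j-1},P_{j-1},u_j),\qquad K_j^{\rm opt}=\mathbb E\{\bar K_j\,|\,\Theta_j\},$$
$$\mathcal R_t^{\rm opt}=\sum_{j=1}^t\mathbb E\|\mathcal S_j(\bar K_j-K_j^{\rm opt})\|^2_{j,t}.$$

**Theorem 4.** In this setting, the following hold.

(i) For every regular filter and every fixed $t\ge1$,
$$
\begin{aligned}
\lim_{\varepsilon\to0}\varepsilon^{-2}\mathcal E_t=\mathcal R_t^{\rm opt}
&+\tfrac12\mathbb E\Big|\sum_j\Phi_{t,j}(b_j-b_j^\circ)\Big|^2_{P_t^{-1}}\\
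&+\sum_j\mathbb E\big\|(M_j,N_j)-\mathcal C_j-\mathcal S_j(K_j^{\rm opt})\big\|^2_{j,t}.
\end{aligned}\tag{23}
$$

(ii) The infimum of (23) over regular filters is $\mathcal R_t^{\rm opt}$. Corrected NANO filters approach it as $\hat K(j,\Theta_j)\to K_j^{\rm opt}$ in $L^2$. NANO itself attains it for every $t$ if and only if $K_j^{\rm opt}[C_j^\top w]=0$ almost surely for all $j$ and $w$.

(iii) Suppose there are no inputs, $f$ and $g$ are time-invariant, and $f$ is a bijection with a Lipschitz inverse. Then some time-invariant correction $\hat K(m)$ gives
$$
\lim_{T\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_{T\le t\le\exp(c_0/\varepsilon^2)}\varepsilon^{-2}\mathcal E_t=0 .
$$

*Proof.* (i) Apply Theorem 2(i) for each input sequence. The bounds are uniform, so dominated convergence shows that the limit is $\mathbb E\mathcal R_{0,t}(m_0)$.

In (18), split $\bar K_j=K_j^{\rm opt}+(\bar K_j-K_j^{\rm opt})$. The filter coefficients, $\mathcal C_j$ and the linear map $\mathcal S_j$ are functions of $\Theta_j$. The seminorm is a function of $(\Theta_j,u_{j+1:t})$. Both $\bar K_j$ and $\Theta_j$ are functions of $u_{1:j}$, and $\Theta_j$ includes $u_j$. The Markov property therefore gives
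$$\mathbb E\{\bar K_j-K_j^{\rm opt}\,|\,\Theta_j,u_{j+1:t}\}=0.$$
The cross terms vanish, which proves (23).

(ii) Consider finite sums of bounded Lipschitz functions of $(m,P)$ multiplied by indicator functions of $u$. They are dense in $L^2$ of the law of $\Theta_j$. Using them in (22) makes the bias term in (23) zero and the last term arbitrarily small.

For NANO, the excess over $\mathcal R_t^{\rm opt}$ is $\sum_j\mathbb E\|\mathcal S_j(K_j^{\rm opt})\|^2_{j,t}$. The criterion follows because $\|\cdot\|_{j,j}$ is a norm and $J$ is invertible.

(iii) Start (4) and (8) at $f^{-T}(m)$ from $(P_0,0)$. Let $\bar K^{(T)}(m)$ be the predicted tensor in the step that leaves $m$. Each $\bar K^{(T)}$ is bounded and Lipschitz. By (11), (19) and (8),
$$\sup_m|\bar K^{(T')}(m)-\bar K^{(T)}(m)|\le c\rho^T\qquad(T'\ge T).$$
The limit $\hat K$ is thus bounded and uniformly continuous.

Along an orbit started at time $s$, we have $|\hat K(\bar x_{j-1})-\bar K_j|\le c\rho^{j-s}$. Formula (18) gives $\mathcal R_{t-T,t}(x)\le cT\rho^{2T}$, uniformly in $x$. Theorem 2(ii) completes the proof. ∎

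**Example 1.** Let $f(x)=x$, $m_0=0$ and $g(x,u)=x+\frac u2(1-\cos x)$, with independent, uniformly random signs $u_t$. Along the orbit, $P_j$ is deterministic and $G_j=u_j/2$. By (8), $\bar K_j$ is a nonzero linear combination of $u_1,\dots,u_{j-1}$ for $j\ge2$. Hence $K_j^{\rm opt}=0$ and $\mathcal R_t^{\rm opt}>0$ for $t\ge2$. Here NANO is optimal among regular filters, and none of them has constant zero.

If instead $u_t\equiv1$ and $Q\le R/20$, the steady-state constant of NANO at $x=0$ exceeds that of the SPF, by Theorem 3. The corrected filter of Theorem 4(iii) has long-run constant zero.

## VII. Discussions

**One-Step Comparisons:** Morelande and García-Fernández [7] analyze Kalman-type approximations of a single nonlinear update. Katsevich and Rigollet [8] show that Gaussian variational inference improves on the Laplace approximation for the mean of a static posterior. Hansen and Tong [9] compare second-order errors of score-driven updates. Proposition 1 is a calculation of this kind. Theorems 2 and 3 show that the resulting order of merit can reverse when the update is repeated.

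**Small-Noise Expansions:** Expansions of the optimal filter, and higher-order approximate filters, go back to Katzur, Bobrovsky and Schuss [10] and Picard [11], [12]. Kurisaki [13] derives finite-dimensional recursions for small-noise expansions in continuous time. We do not claim the idea of carrying a third moment as new. Del Moral and Gerber [14] prove time-uniform bounds for a linearized Kalman filter near affine models. Our contribution is the exact risk for the whole class of regular filters, and its minimization.

**Sources of the Methods:** The viewpoint follows second-order efficiency in statistics [16]. Lemma 2 is a local stability argument of the type used for the EKF [15]. The identity expressing a marginal score as a conditional expectation is classical [18]. Jazwinski's modified second-order filter [3] drops the innovation term from the covariance equation. Theorem 3 exhibits a regime in which omitting that term improves accuracy.

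**Limitations:** The results are asymptotic, and the limits in the gain $\ell$ are taken after $\varepsilon\to0$. They do not cover large or non-Gaussian noise, poor initialization, or quadrature error inside the NANO update. In particular, they do not contradict the experiments in [1]. The lower bound in Theorem 4 concerns regular filters only. An unrestricted map could store extra information in the low-order digits of its mean.

## VIII. Conclusion

Under small Gaussian noise and Assumptions 1–3, the excess risk of a regular Gaussian filter is determined by three coefficients of its step and by the skewness of the exact posterior. NANO responds correctly to the current curvature of the sensor but treats the prior as unskewed. It is optimal among regular filters exactly when the predictable part of that skewness has no effect on the update. Otherwise it can be worse than a sigma-point filter by an unbounded factor, and the correction (22) brings its risk constant arbitrarily close to the optimum.
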